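\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Integer vectors and compressive sensing on spheres.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Garc\'ia, Hern\'andez, Junca and Velasco that $\ell_1$ minimization approximately recovers a measure with $k$ atoms on the sphere from its moments against random Kostlan-Shub-Smale polynomials. We test the measurement matrix only on the integer vectors of $\ell_1$ norm $2k$. One second moment identity then yields both the error bound and the restricted isometry property. The proof needs no covering argument, no Gaussian comparison inequality and no recovery theorem from compressive sensing, and it improves the original constants.
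\end{abstract}

\maketitle

\section{Introduction}

Let $S\subseteq\RR^n$ be the unit sphere and let $\mu=\sum_{i=1}^k g_i\delta_{x_i}$ be a point measure on $S$. Suppose that all we know about $\mu$ is the vector $b_\mu\in\RR^m$ of its integrals against functions $f_1,\dots,f_m$. Garc\'ia, Hern\'andez, Junca and Velasco~\cite{GHJV} reconstruct $\mu$ approximately in two steps:
\begin{enumerate}
\item Choose a code $C=\{q_1,\dots,q_N\}\subseteq S$ of $N\geq 2k$ distinct points and form the matrix $M_{ij}=f_i(q_j)$.
\item Choose a tolerance $\tau\geq 0$, solve the convex program
\begin{equation}\label{program}
\min\|c\|_1\quad\text{subject to}\quad\|Mc-b_\mu\|_2\leq\tau,
\end{equation}
and read a minimizer as a vector of weights on $C$.
\end{enumerate}
Their main result, Theorem C of~\cite{GHJV}, bounds the error of this procedure when the $f_i$ are random polynomials. The purpose of this article is to give a simpler proof of it.

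The original proof has two stages. The first bounds the restricted isometry constant $\delta_{2k}(M)$ by the method of Baraniuk, Davenport, DeVore and Wakin~\cite{BDDW}: construct a net of the sparse unit vectors, take a union bound over it, and extend the estimate from the net to all sparse vectors. A recent survey still describes this as probably the simplest method for Gaussian matrices~\cite[proof of Theorem 4]{CMR}. The second stage passes from sparse vectors to the error vector of~\eqref{program}, which need not be sparse, by quoting a theorem of Cand\`es~\cite{Candes}. One can avoid both stages by using Gordon's comparison theorem, Gaussian concentration and a mean width estimate (see~\cite{RV}, \cite{RWY} and~\cite[Section 15.2.1]{BSS}), but these are deeper tools. So we ask: {\it is there a finite set of vectors from which the error bound follows in one elementary step?}

The integer points of an $\ell_1$ sphere form such a set. Define
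\[
L_s:=\{z\in\ZZ^N:\|z\|_1=s\},\qquad
\gamma_s(M):=\max_{z\in L_s}\left|\frac{\|Mz\|_2^2}{\|z\|_2^2}-1\right|.
\]
In Section~\ref{Sec:Integer} we prove the following deterministic statement. It takes the place of Theorem A of~\cite{GHJV}, which is a case of the theorem of Cand\`es and which we neither use nor reprove.

\begin{theorem*}[{\bf A$'$}] Every real $m\times N$ matrix $M$ has the following properties.
\begin{enumerate}
\item {\bf Isometry:} $\gamma_{2k}(M)\leq\delta_{2k}(M)\leq 5\gamma_{2k}(M)$.
\item {\bf Recovery:} If $\gamma_{2k}(M)\leq\frac1{12}$ and a $k$-sparse vector $c$ is feasible for~\eqref{program}, then every minimizer $c^*$ satisfies $\|c^*-c\|_2\leq4\tau$.
\end{enumerate}
\end{theorem*}

Now take $f_i:=P_i/\sqrt m$, where $P_1,\dots,P_m$ are independent Kostlan-Shub-Smale polynomials of degree $d$ (Definition~\ref{Def:KSS}), and write $\Phi$ for the resulting matrix $M$. Put
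\[
\rho:=\max_{i\neq j}\left(\frac{1+\langle q_i,q_j\rangle}{2}\right)^d,\qquad
c_0(\eta):=\frac{\eta-\log(1+\eta)}{2}.
\]
Since $\rho\to0$ as $d\to\infty$, for each $\delta>0$ the condition
\begin{equation}\label{degree}
(2k-1)\rho\leq\frac{\delta}{30+5\delta}
\end{equation}
holds for all $d$ above a threshold which depends only on $C$, $k$ and $\delta$. Because $L_{2k}$ is finite, a union bound is enough to control $\gamma_{2k}(\Phi)$. In Section~\ref{Sec:Random} this gives Theorem B of~\cite{GHJV}, with $8$ in place of $30/\delta$.

\begin{theorem*}[{\bf B}] If $0<\delta<1$ and~\eqref{degree} holds, then
\[
\PP\{\delta_{2k}(\Phi)\geq\delta\}\leq\PP\{\gamma_{2k}(\Phi)\geq\delta/5\}\leq 2\binom{N}{2k}8^{2k}e^{-mc_0(\delta/6)}.
\]
In particular, some realization of $\Phi$ has $\delta_{2k}(\Phi)<\delta$ as soon as
\[
m\geq\frac{2k\log\left(\frac{8eN}{2k}\right)+\log 2}{c_0(\delta/6)}.
\]
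\end{theorem*}

To state the main theorem, choose a point $q_{j(i)}\in C$ nearest to each $x_i$ and let $\theta:=\max_i\arccos\langle x_i,q_{j(i)}\rangle$. Moving every atom to its chosen point produces a measure $\mu_C$ whose vector of weights is $\bar g:=\sum_i g_ie_{j(i)}\in\RR^N$. Write $g:=(g_1,\dots,g_k)$.

\begin{theorem*}[{\bf C}] Suppose that~\eqref{degree} holds with $\delta=\sqrt2-1$. Let $\epsilon>0$ and
\begin{equation}\label{tolerance}
\tau\geq(1+\epsilon)\|g\|_2\sqrt{2k\left(1-\left(\frac{1+\cos\theta}{2}\right)^d\right)}.
\end{equation}
With probability at least
\begin{equation}\label{probability}
1-2\binom{N}{2k}8^{2k}e^{-mc_0\left(\frac{\sqrt2-1}{6}\right)}-e^{-mc_0(\epsilon)}
\end{equation}
the program~\eqref{program} with $M=\Phi$ has a minimizer, and every minimizer $c^*$ satisfies
\[
\|c^*-\bar g\|_2\leq4\tau.
\]
\end{theorem*}

The proof is in Section~\ref{Sec:Approx}. Taking equality in~\eqref{tolerance} gives Theorem C of~\cite{GHJV}, with its constant $B_1$ equal to $4$ and with a smaller failure probability (see Remark~\ref{Rem:Compare}).

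The computation behind Theorem A$'$ is not new. It is Maurey's empirical method~\cite{Pisier} applied to a quadratic form, and the closest earlier results are the transfer principle of Oliveira~\cite[Lemma 5.1]{Oliveira} and its version by Lecu\'e and Mendelson~\cite[Lemma 2.7]{LM}. These authors use the same random vector and the same identity for the second stage above. They assume a lower bound on \emph{all} sparse vectors and prove it separately, under weak moment assumptions, by PAC-Bayesian and VC-dimension arguments respectively. In optimization the identity gives the error bound of Bomze and de Klerk~\cite[Theorem 3.2]{BdK} for grid search on a simplex (see also Nesterov~\cite{Nesterov}), and our Lemma~\ref{Lem:Sampling} can be deduced from that bound one orthant at a time.

Our contribution is the observation that this computation makes the first stage unnecessary. The sampled vector always lies in $L_{2k}$, which is small enough for a union bound, and the restricted isometry property comes out as a by-product. We have not seen this shortcut in the literature, although finite test sets have been used in other ways. Maurey's grid points serve as centers of coverings in~\cite{RV} and~\cite[Lemma 4.4]{AS}, and the flat restricted isometry property of~\cite{BDFKK} tests zero-one vectors at the cost of a factor $\log k$.

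\section{Preliminaries}

{\bf Notation.} We write $e_1,\dots,e_N$ for the standard basis of $\RR^N$. For a set of indices $T$, the vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere. We call $h$ $s$-sparse when its support has at most $s$ elements, in which case $\|h\|_1^2\leq s\|h\|_2^2$ by the Cauchy-Schwarz inequality. The restricted isometry constant $\delta_s(M)$ of Cand\`es and Tao~\cite{CT} is the maximum of $\left|\|Mh\|_2^2-1\right|$ over the $s$-sparse vectors with $\|h\|_2=1$.

We need two standard estimates.

\subsection{Counting integer vectors}

\begin{lemma}\label{Lem:Count} If $1\leq s\leq N$ then $|L_s|\leq\binom Ns8^s$.
\end{lemma}
\begin{proof} A vector in $L_s$ is $s$-sparse. It is therefore specified by a set of $s$ indices containing its support, $s$ signs, and $s$ nonnegative integers with sum $s$. These integers can be chosen in $\binom{2s-1}{s}\leq4^s$ ways.
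\end{proof}

\subsection{The length of a Gaussian vector}

\begin{lemma}\label{Lem:Tail} Let $w\in\RR^m$ have independent centered normal coordinates of variance $\sigma^2/m>0$. Each of the events
\[
\|w\|_2^2\geq(1+\eta)\sigma^2\quad(\eta>0),\qquad\qquad\|w\|_2^2\leq(1-\eta)\sigma^2\quad(0<\eta<1)
\]
has probability at most $e^{-mc_0(\eta)}$.
\end{lemma}
\begin{proof} The variable $W:=m\|w\|_2^2/\sigma^2$ satisfies $\EE e^{tW}=(1-2t)^{-m/2}$ for $t<\frac12$. Take $u=\eta$ for the first event and $u=-\eta$ for the second, and let $t=\frac{u}{2(1+u)}$. In both cases the event is $\{tW\geq mu/2\}$. By Markov's inequality its probability is at most $(1+u)^{m/2}e^{-mu/2}=e^{-mc_0(u)}$. Finally, $c_0(-\eta)-c_0(\eta)=\frac12\log\frac{1+\eta}{1-\eta}-\eta\geq0$ for $0<\eta<1$.
\end{proof}

\section{Compressive sensing from integer vectors}\label{Sec:Integer}

The next lemma is the key step. It carries an estimate on $L_s$ to every vector of $\RR^N$, sparse or not.

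\begin{lemma}\label{Lem:Sampling} For every $m\times N$ matrix $M$, every integer $s\geq2$ and every $h\in\RR^N$,
\[
\left|\|Mh\|_2^2-\|h\|_2^2\right|\leq\gamma_s(M)\left(\|h\|_2^2+\frac{2\|h\|_1^2}{s-1}\right).
\]
\end{lemma}
\begin{proof} Write $\gamma:=\gamma_s(M)$ and $Q(x):=\|Mx\|_2^2-\|x\|_2^2$. By homogeneity we may assume that $\|h\|_1=1$. Let $Y$ be the random vector which equals $\operatorname{sign}(h_j)e_j$ with probability $|h_j|$, so that $\EE Y=h$, and let $Z$ be the sum of $s$ independent copies of $Y$. Expanding the squares gives
\[
\EE Q(Z)=s(s-1)Q(h)+s\,\EE Q(Y),\qquad \EE\|Z\|_2^2=s(s-1)\|h\|_2^2+s.
\]
Summands in the same coordinate have the same sign, so $Z\in L_s$ and $|Q(Z)|\leq\gamma\|Z\|_2^2$. Also $sY\in L_s$, so $|Q(Y)|\leq\gamma$. Hence
\[
s(s-1)|Q(h)|\leq\gamma\,\EE\|Z\|_2^2+s\gamma=\gamma\left(s(s-1)\|h\|_2^2+2s\right).\qedhere
\]
\end{proof}

\begin{theorem*}[{\bf A$'$}] Every real $m\times N$ matrix $M$ has the following properties.
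\begin{enumerate}
\item {\bf Isometry:} $\gamma_{2k}(M)\leq\delta_{2k}(M)\leq 5\gamma_{2k}(M)$.
\item {\bf Recovery:} If $\gamma_{2k}(M)\leq\frac1{12}$ and a $k$-sparse vector $c$ is feasible for~\eqref{program}, then every minimizer $c^*$ satisfies $\|c^*-c\|_2\leq4\tau$.
\end{enumerate}
\end{theorem*}
\begin{proof} We apply Lemma~\ref{Lem:Sampling} with $s=2k$, noting that $s-1\geq k$.

$(1)$ The first inequality holds because the vectors of $L_{2k}$ are $2k$-sparse. The second is the lemma for $2k$-sparse $h$, which satisfy $\|h\|_1^2\leq2k\|h\|_2^2$.

$(2)$ Let $h:=c^*-c$ and let $T$ be the support of $c$. As in~\cite{CRT}, feasibility gives $\|Mh\|_2\leq2\tau$ and minimality gives
\[
\|c\|_1\geq\|c+h\|_1\geq\|c\|_1-\|h_T\|_1+\|h_{T^c}\|_1.
\]
Thus $\|h\|_1\leq2\|h_T\|_1\leq2\sqrt k\|h\|_2$, and the lemma yields
\[
4\tau^2\geq\|Mh\|_2^2\geq\left(1-9\gamma_{2k}(M)\right)\|h\|_2^2\geq\tfrac14\|h\|_2^2.\qedhere
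\]
\end{proof}

\begin{remark} The argument never requires $h$ to be close to a multiple of a vector in $L_{2k}$. For $k=1$, for instance, the only test directions are $\pm e_i$ and $\pm e_i\pm e_j$, however small a distortion we wish to certify.
\end{remark}

\section{Random polynomials and integer vectors}\label{Sec:Random}

We use the normalization of~\cite{GHJV}.

\begin{definition}\label{Def:KSS} A Kostlan-Shub-Smale polynomial of degree $d$ is a random polynomial $P(x)=\sum_{|\alpha|\leq d}A_\alpha x^\alpha$ in $n$ variables whose coefficients are independent centered normal variables with
\[
\EE A_\alpha^2=2^{-d}\frac{d!}{(d-|\alpha|)!\,\alpha_1!\cdots\alpha_n!}.
\]
\end{definition}

The values of $P$ are jointly normal and centered. By the multinomial theorem their covariances are
\begin{equation}\label{kernel}
\EE[P(x)P(y)]=\sum_{|\alpha|\leq d}\EE[A_\alpha^2]\,x^\alpha y^\alpha=\left(\frac{1+\langle x,y\rangle}{2}\right)^d.
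\end{equation}
In particular $\EE P(x)^2=1$ on $S$. Recall that $\Phi_{ij}=P_i(q_j)/\sqrt m$, where $P_1,\dots,P_m$ are independent copies of $P$.

\begin{theorem*}[{\bf B}] If $0<\delta<1$ and~\eqref{degree} holds, then
\[
\PP\{\delta_{2k}(\Phi)\geq\delta\}\leq\PP\{\gamma_{2k}(\Phi)\geq\delta/5\}\leq 2\binom{N}{2k}8^{2k}e^{-mc_0(\delta/6)}.
\]
In particular, some realization of $\Phi$ has $\delta_{2k}(\Phi)<\delta$ as soon as $mc_0(\delta/6)\geq2k\log\left(\frac{8eN}{2k}\right)+\log2$.
\end{theorem*}
\begin{proof} The first inequality follows from Theorem A$'$(1). For the second, fix $z\in L_{2k}$. The coordinates of $\Phi z$ are independent centered normal variables of variance $\sigma^2/m$, where $\sigma^2:=\EE\big(\sum_jz_jP(q_j)\big)^2$. By~\eqref{kernel},
\[
\left|\sigma^2-\|z\|_2^2\right|\leq\rho\sum_{i\neq j}|z_iz_j|=\rho\left(\|z\|_1^2-\|z\|_2^2\right)\leq(2k-1)\rho\|z\|_2^2.
\]
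In particular $\sigma>0$, by~\eqref{degree}. By Lemma~\ref{Lem:Tail}, outside an event of probability at most $2e^{-mc_0(\delta/6)}$ we have $\left|\|\Phi z\|_2^2-\sigma^2\right|<\frac\delta6\sigma^2$, and therefore
\[
\left|\frac{\|\Phi z\|_2^2}{\|z\|_2^2}-1\right|<\frac\delta6+\left(1+\frac\delta6\right)(2k-1)\rho\leq\frac\delta6+\frac\delta{30}=\frac\delta5.
\]
Now sum the exceptional probabilities over $z\in L_{2k}$ and use Lemma~\ref{Lem:Count}. For the stated values of $m$ the resulting bound is less than one, since $\binom N{2k}<\left(\frac{eN}{2k}\right)^{2k}$.
\end{proof}

\section{Approximate recovery of point measures}\label{Sec:Approx}

It remains to check that the $k$-sparse vector $\bar g$ is feasible with high probability. We do so with the variance estimate of~\cite[Lemma 5.1]{GHJV}, which is rederived in the proof.

\begin{theorem*}[{\bf C}] Suppose that~\eqref{degree} holds with $\delta=\sqrt2-1$, and that $\epsilon>0$ and $\tau$ satisfy~\eqref{tolerance}. With probability at least~\eqref{probability}, the program~\eqref{program} with $M=\Phi$ has a minimizer, and every minimizer $c^*$ satisfies $\|c^*-\bar g\|_2\leq4\tau$.
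\end{theorem*}
\begin{proof} The coordinates of $w:=b_\mu-\Phi\bar g$ are independent centered normal variables of variance $\sigma^2/m$, where $\sigma$ is the $L^2(\PP)$ norm of $\sum_ig_i\left(P(x_i)-P(q_{j(i)})\right)$. The triangle inequality, \eqref{kernel} and $\|g\|_1\leq\sqrt k\|g\|_2$ give
\[
\sigma\leq\|g\|_1\sqrt{2-2\left(\frac{1+\cos\theta}{2}\right)^d}\leq\frac{\tau}{1+\epsilon}.
\]
Hence $\PP\{\|w\|_2>\tau\}\leq e^{-mc_0(\epsilon)}$. This follows from Lemma~\ref{Lem:Tail} if $\sigma>0$, and if $\sigma=0$ then $w=0$ almost surely.

Combining this with Theorem B, we find that with probability at least~\eqref{probability} the vector $\bar g$ is feasible and
\[
\gamma_{2k}(\Phi)<\frac{\sqrt2-1}{5}<\frac1{12},
\]
where the last inequality is $\sqrt2<\frac{17}{12}$. On this event the feasible set is closed and nonempty, so a minimizer exists. Theorem A$'$(2) with $c=\bar g$ completes the proof.
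\end{proof}

\begin{remark}\label{Rem:Compare} The theorem contains the statement in~\cite{GHJV}, as the following comparison shows.
\begin{enumerate}
\item {\it Error constant.} There $B_1$ is the constant of~\cite{Candes}, namely
\[
\frac{4\sqrt{1+\delta_{2k}}}{1-(1+\sqrt2)\delta_{2k}}.
\]
It is at least $4$ on the whole range $0\leq\delta_{2k}<\sqrt2-1$.
\item {\it Probability.} The exponent in~\cite{GHJV} is $\min(c_0(\eta),c_0(-\eta))$, which equals our $c_0(\eta)$ by the proof of Lemma~\ref{Lem:Tail}. The bound there is~\eqref{probability} with $30/(\sqrt2-1)$ in place of $8$ and with the last term doubled.
\item {\it Degree.} Condition~\eqref{degree} is equivalent to $(1+\frac\delta6)(1+(2k-1)\rho)\leq1+\frac\delta5$. This is what the eigenvalue estimate in the original proof requires of a sufficiently large $d$. It does not involve $\theta$, $g$, $m$ or $\epsilon$.
\item {\it Weights.} In~\cite{GHJV} the vectors $g$ and $\bar g$ are identified. We also allow several atoms to share a code point. For nonnegative weights $\|g\|_2\leq\|\bar g\|_2$, so either norm may be used to define $\tau$.
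\item {\it Size of the code.} The assumption $N\geq2k$ is implicit in the factor $\binom N{2k}$ of~\cite{GHJV}. We need it only to count $L_{2k}$. For smaller codes our probability bounds hold with $|L_{2k}|$ in place of $\binom N{2k}8^{2k}$.
\end{enumerate}
\end{remark}

\begin{remark} If $\mu$ is supported on $C$ then $b_\mu=\Phi\bar g$ and we may take $\tau=0$. So on the single event $\gamma_{2k}(\Phi)\leq\frac1{12}$, every measure on $C$ with at most $k$ atoms is recovered exactly.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} J. Andersson and J.-O. Str\"omberg, \emph{On the theorem of uniform recovery of random sampling matrices}, arXiv:1206.5986.

\bibitem{BSS} A. S. Bandeira, A. Singer and T. Strohmer, \emph{Mathematics of Data Science}, arXiv:2607.11938.

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, \emph{A simple proof of the restricted isometry property for random matrices}, Constr. Approx. \textbf{28} (2008), 253--263.

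\bibitem{BdK} I. M. Bomze and E. de Klerk, \emph{Solving standard quadratic optimization problems via linear, semidefinite and copositive programming}, J. Global Optim. \textbf{24} (2002), 163--185.

\bibitem{BDFKK} J. Bourgain, S. J. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, \emph{Explicit constructions of RIP matrices and related problems}, Duke Math. J. \textbf{159} (2011), 145--185.

\bibitem{Candes} E. J. Cand\`es, \emph{The restricted isometry property and its implications for compressed sensing}, C. R. Math. Acad. Sci. Paris \textbf{346} (2008), 589--592.

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, \emph{Stable signal recovery from incomplete and inaccurate measurements}, Comm. Pure Appl. Math. \textbf{59} (2006), 1207--1223.

\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{Decoding by linear programming}, IEEE Trans. Inform. Theory \textbf{51} (2005), 4203--4215.

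\bibitem{CMR} H.-H. Chou, J. Maly and H. Rauhut, \emph{Compressive sensing -- introduction and relations to deep learning}, arXiv:2608.24211.

\bibitem{GHJV} H. Garc\'ia, C. Hern\'andez, M. Junca and M. Velasco, \emph{Compressive sensing and truncated moment problems on spheres}, arXiv:1710.09496.

\bibitem{LM} G. Lecu\'e and S. Mendelson, \emph{Sparse recovery under weak moment assumptions}, J. Eur. Math. Soc. \textbf{19} (2017), 881--904; arXiv:1401.2188.

\bibitem{Nesterov} Yu. Nesterov, \emph{Random walk in a simplex and quadratic optimization over convex polytopes}, CORE Discussion Paper 2003/71.

\bibitem{Oliveira} R. I. Oliveira, \emph{The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties}, arXiv:1312.2903.

\bibitem{Pisier} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. V, \'Ecole Polytechnique, Palaiseau.

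\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu, \emph{Restricted eigenvalue properties for correlated Gaussian designs}, J. Mach. Learn. Res. \textbf{11} (2010), 2241--2259.

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. \textbf{61} (2008), 1025--1045.

\end{thebibliography}

\end{document}
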